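# Deep Q-learning in convergently non-stationary environments: A sharp threshold for learned representations and feudal hierarchies

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Stochastic approximation; Representation learning

**Abstract.** Tabular Q-learning converges whenever the dynamics of its environment converge. We show that this guarantee fails once the representation is trained together with the values, and we find the condition that replaces it. Let $\alpha_t$ be the learning rate and $e_t$ the distance from the environment to its limit. If $\sum_t\alpha_te_t^2<\infty$, deep Q-learning converges near every stable equilibrium. It also converges from random initialization, with high probability, on wide networks whose linearization is stable. The condition survives experience replay and passes up a feudal hierarchy, which gives convergence of deep feudal Q-learning with any number of levels. Conversely, every monotone rate with $\sum_t\alpha_te_t^2=\infty$ admits convergent environments in which the parameters, and even the values, almost surely fail to converge to a solution.

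## 1. Introduction

A reinforcement learning agent often faces a problem that changes during training and only settles in the limit. The manager of a feudal hierarchy acts through a worker that is still learning. An agent with a replay buffer trains on an empirical model that is still being filled in. Carvalho, Santos and Melo [5] call such problems *convergently non-stationary environments* (CNEs). They show that tabular Q-learning tolerates converging dynamics, and that regularized linear Q-learning tolerates converging features. Neither result needs a rate.

A deep agent meets both kinds of change at once. Its features are trained on the temporal-difference errors of the changing environment, so their convergence cannot be assumed. This circular dependence is excluded in [5], and experiments suggest that it matters [9]. We ask when deep Q-learning still converges in a CNE.

The answer depends on the *energy* $\sum_t\alpha_te_t^2$ of the non-stationarity. We prove three things.

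1. **Finite energy suffices** (Theorems 1 and 2). All layers are trained at the same rate, without regularization or projection, and the data may depend on the current values.
2. **Finite energy is inherited** by replay buffers and by the next level of a hierarchy. Deep feudal Q-learning therefore converges with stale replay and without separated time scales (Theorem 3).
3. **No weaker rate suffices** (Theorems 4 and 5). Infinite energy can keep the parameters moving forever. On the two-state example used in [5], it can cause value errors of constant size to recur forever, although the perturbation of the rewards tends to zero.

For $\alpha_t=t^{-a}$ and $e_t=t^{-b}$, the threshold is $a+2b>1$. Representation learning thus sets a minimum speed at which the environment must settle, where tables need none.

## 2. Background

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\partial$ for derivatives, and $\mathbf 1_i$ for a coordinate vector. The diagonal matrix with entries $\mu$ is $D_\mu$. A matrix is *Hurwitz* if its eigenvalues have negative real parts. The Lie bracket of vector fields is $[X,Y]=(\partial Y)X-(\partial X)Y$. Positive constants $c,C$ may change between lines.

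### 2.1. Markov decision processes

Consider a finite Markov decision process (MDP) with transitions $P$, expected rewards $r$ and discount $\gamma<1$. Sampled rewards are uniformly bounded. We index its $n$ state-action pairs by $i$. The Bellman operator is
$$(\mathrm Hq)(i)=r(i)+\gamma\sum_{x'}P(x'\mid i)\max_{a'}q(x',a'),$$
and $q^*\in\mathbb R^n$ is its fixed point.

### 2.2. Deep Q-learning

A *network* is any smooth map $\theta\mapsto q(\theta)\in\mathbb R^n$ on $\mathbb R^N$. Its Jacobian is $J(\theta)$ and its tangent kernel is $K(\theta)=JJ^\top$. Put $q_t=q(\theta_t)$. Given a pair $i_t$, a reward $\mathrm r_t$ and a next state $x_t'$, the algorithm performs
$$\theta_{t+1}=\theta_t+\alpha_tJ(\theta_t)^\top d_t,\qquad d_t=\Big(\mathrm r_t+\gamma\max_{a'}q_t(x_t',a')-q_t(i_t)\Big)\mathbf 1_{i_t}.\tag{1}$$
The rates $\alpha_t\in(0,1]$ are deterministic, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Given the history $\mathcal F_t$, the pair $i_t$ has distribution $\mu_t$.

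If $\mu_t=\mu(q_t)$ and the environment is stationary, the mean update is
$$h(\theta)=J(\theta)^\top G(q(\theta)),\qquad G(q)=D_{\mu(q)}(\mathrm Hq-q).$$
Even then (1) can diverge [18], so a stability hypothesis is unavoidable.

**Definition 1 (Stable equilibrium).** A zero $\theta^*$ of $h$ is *stable* if:

1. $G$ is smooth near $q(\theta^*)$, as happens when $\mu$ is smooth and greedy actions are unique;
2. the zeros of $h$ near $\theta^*$ form a smooth manifold $\mathcal S$, possibly a point, on which $q$ is constant;
3. $\partial h(\theta^*)$ has $N-\dim\mathcal S$ eigenvalues with negative real part.

The network need not represent $q^*$. An important special case arises when $\mu$ is fixed with full support, optimal actions are unique, and $K(\theta^*)$ is invertible. Then $q(\theta^*)=q^*$, and near $q^*$,
$$G(q)=-A(q-q^*),\qquad A=D_\mu(I-\gamma P^*),\tag{2}$$
where $P^*$ is the state-action transition matrix of the optimal policy. In this case, stability means that $-K(\theta^*)A$ is Hurwitz.

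### 2.3. Convergently non-stationary environments

The sample at time $t$ comes from an MDP $(P_t,r_t)$, which may be random but is $\mathcal F_t$-measurable.

**Definition 2 (Drift and energy).** The *drift* from the limit $(P,r)$ is
$$e_t=\max_i\big(|r_t(i)-r(i)|+\|P_t(\cdot\mid i)-P(\cdot\mid i)\|_1\big),$$
and its *energy* is $\sum_t\alpha_te_t^2$. An *envelope* is a deterministic non-increasing sequence $\bar e_t\to0$, with energy $\sum_t\alpha_t\bar e_t^2$. An environment lies *within* it if $e_t\le\bar e_t$ for all $t$.

The converging dynamics of [5] are those with $e_t\to0$. To account for drift and sampling noise together, we write
$$\varepsilon_t=\alpha_t(\alpha_t+e_t^2).$$

## 3. Related work

The closest work is [5]. Manenti and Iannelli [14] give a two-time-scale analysis of tabular feudal Q-learning with interdependent levels. Zhang, Imani and Lan [21] study stability along paths of drifting MDPs. Nachum et al. [16] address stale high-level replay by relabeling it.

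For stationary environments, Cai et al. [4] and Xu and Gu [20] bound the error of projected neural temporal-difference methods, with a residual that depends on the width. Agazzi and Lu [2] study the mean dynamics in the lazy regime of [7]. We obtain exact convergence of the unprojected stochastic iterates at finite width, under drift.

General stochastic approximation theory tolerates a vanishing bias, but gives convergence only to a set [3]. The usual way to retain convergence to a point is to assume $\sum\alpha_te_t<\infty$, which is stronger than finite energy. Splitting the motion into normal and tangential parts near a manifold is a standard technique [8,10,12], and we use it here.

Loops of outputs are known to displace the parameters of redundant manipulators [11]. Li et al. [13] relate Lie brackets of gradients to training with time-dependent losses, and Zhao, Luo and Zhang [22] study the resulting orbits for neural networks. Theorem 4 uses this mechanism. To our knowledge, the exact threshold, its inheritance in hierarchies, and the failure of the values beyond it are new.

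## 4. Finite energy

The first result applies to networks of any depth and size.

**Theorem 1.** *Suppose that $\mu_t=\mu(q_t)$.*

1. *For each stable equilibrium $\theta^*$ there is a constant $C$ with the following property. For every $\theta_0$, every environment and every $E>0$, outside an event of probability at most $C(\|\theta_0-\theta^*\|^2+E)$, the bound $\sum_t\varepsilon_t\le E$ implies that $\theta_t$ converges to a point of $\mathcal S$ and that $\sum_t\alpha_t\|q_t-q(\theta^*)\|^2<\infty$.*
2. *Almost surely, if the energy is finite and some limit point of $(\theta_t)$ is stable, then $\theta_t$ converges to that point.*

**Proof sketch.** Stability controls the distance $\|z_t\|$ to $\mathcal S$, giving $\sum\alpha_t\|z_t\|^2<\infty$. No restoring force acts along $\mathcal S$. However, $q$ is constant on $\mathcal S$, so every gradient is normal to it. The mean tangential step is therefore of second order, $O(\alpha_t\|z_t\|^2+\varepsilon_t)$, and is summable. Appendix B.1 has the details. □

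### 4.1. Wide networks

For a global result, we assume that Q-learning with a frozen kernel is stable. The data may now follow any adapted rule with $\mu_t\in\mathcal U(q_t)$, where $\mathcal U(q)$ is a set of distributions.

**Assumption 1.** There are a positive definite matrix $K$, numbers $\lambda>0$ and $\varrho\in(0,\infty]$, and a function $V$ with Lipschitz gradient, $V(0)=0$ and $V(z)\ge\|z\|^2$, such that
$$\nabla V(q-q^*)^\top KD_\mu(\mathrm Hq-q)\le-\lambda\|q-q^*\|^2$$
whenever $\|q-q^*\|\le\varrho$ and $\mu\in\mathcal U(q)$.

The assumption holds with $\varrho=\infty$ in two familiar cases.

*Any kernel, suitable data.* If $(q-q^*)^\top D_\mu(\mathrm Hq-q)\le-c\|q-q^*\|^2$ throughout, take a multiple of $z^\top K^{-1}z$. This covers on-policy evaluation [19] and conditions of the type used in [15].

*Any MDP, any exploring data.* Let $K$ be a multiple of $I$, and allow every $\mu$ with entries at least $\mu_{\min}>0$. In the spirit of [1,6], take $V(z)=n\|z\|_p^2$. For $\|z\|_\infty=1$,
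$$\sum_i\mu_i|z_i|^{p-1}(\gamma-|z_i|)\le\gamma^{p-1}-\mu_{\min}(1-\gamma),$$
which is negative for large $p$. The assumption follows from $\|\mathrm Hq-q^*\|_\infty\le\gamma\|q-q^*\|_\infty$ and homogeneity.

**Theorem 2.** *Under Assumption 1 there are constants $c,C$, independent of the network, with the following property. Let $R\le\varrho$, and suppose that on the ball $\|\theta-\theta_0\|\le R$,*
$$\|K(\theta)-K\|\le c,\qquad\|\partial^2q\|\le1/R,\qquad\|\partial^3q\|\le1/R^2.\tag{3}$$
*Then for every $E>0$, outside an event of probability at most*
$$Ce^{CE}\big(\|q_0-q^*\|^2+E\big)/R^2,$$
*the bound $\sum_t\varepsilon_t\le E$ implies that $\theta_t$ converges, that $q_t\to q^*$, and that $\sum_t\alpha_t\|q_t-q^*\|^2\le R^2$.*

**Proof sketch.** The parameter path can have infinite length, so its length cannot be used to keep it in the ball. We track the corrected parameter $\theta-J^\top K(\theta)^{-1}(q(\theta)-q^*)$ instead. Its mean increments are of second order. See Appendix B.2. □

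By a *standard network of width $m$* we mean
$$q(\theta)(i)=m^{-1/2}\sum_{j=1}^mv_j\,\sigma(u_j^\top\psi_i).\tag{4}$$
The inputs $\psi_i$ are fixed, $\sigma$ is logistic or $\tanh$, and both layers are trained. Initially the $v_j$ are uniform signs and the $u_j$ are standard Gaussian vectors, all independent.

Here $\mathbb E\|q_0\|^2\le n$, and $K(\theta_0)$ tends to a deterministic $K_\infty$ by the law of large numbers. The second and third derivatives are block diagonal over the units, so their norms are $O((1+R)/\sqrt m)$ on the ball. For each fixed $R$, condition (3) therefore holds with $K=K_\infty$ with probability tending to one as $m\to\infty$.

### 4.2. Feudal hierarchies

Theorem 2 turns finite energy of the environment into finite energy of the value error, so it can be applied level by level. We first show that replay also preserves finite energy.

A replay buffer starts with one arbitrary transition per pair, collects one transition per round, and discards nothing. An update draws $i_t\sim\mu_t$ and then a uniformly chosen stored transition for $i_t$. Thus (1) operates in the empirical MDP of the buffer, whose drift we call $\hat e_t$. We assume that collection *explores*: for some $k$ and $p>0$, whatever the past, each pair is collected within the next $k$ rounds with probability at least $p$.

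**Proposition 1.** *Let $\alpha_t$ be non-increasing, and let the transitions be collected from an environment with drift $e_t$. For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta,n,k,p$, the reward bound and the learning rates, such that with probability at least $1-\delta$,*
$$\sum_t\alpha_t\hat e_t^2\le C_\delta\Big(1+\sum_t\alpha_te_t^2\Big).$$

The proof, in Appendix B.3, rests on Hardy's inequality.

Now consider levels $\ell=1,\dots,L$, with level 1 at the bottom. Level $\ell$ faces a finite discounted MDP $\mathcal M^\ell(\pi^1,\dots,\pi^{\ell-1})$ whose rewards and transitions are Lipschitz in the lower policies. This holds for the geometrically stopped episodes of [5], where both are built from resolvents such as $(I-\gamma P_\pi)^{-1}$.

As in [5], the transitions of round $t$ come from the MDPs defined by the current policies $\pi_t^\ell=\Pi^\ell(q_t^\ell)$. Define $q^{*,\ell}$ recursively as the optimal value function of the limit MDP
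$$\mathcal M^\ell\big(\Pi^1(q^{*,1}),\dots,\Pi^{\ell-1}(q^{*,\ell-1})\big).$$
We require $\|\Pi^\ell(q)-\Pi^\ell(q^{*,\ell})\|\le C\|q-q^{*,\ell}\|$. Softmax policies satisfy this, as do $\epsilon$-greedy policies when optimal actions are unique.

**Theorem 3.** *Let all levels run (1) simultaneously on standard networks, each using fresh or replayed transitions. Let their learning rates be non-increasing in $t$, with $\alpha_t^{\ell+1}\le\alpha_t^\ell$. Suppose that each limit MDP satisfies Assumption 1 with $K=K_\infty$ and $\varrho=\infty$. Then for every $\delta>0$ there is $m_0$ such that, if all widths are at least $m_0$, with probability at least $1-\delta$ all parameters converge and $q_t^\ell\to q^{*,\ell}$ for every $\ell$.*

**Proof sketch.** The drift at one level is bounded by the value errors below it. Apply Proposition 1 and Theorem 2 from the bottom up, as in Appendix B.4. □

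### 4.3. Discussion

The levels may share one learning rate, and old transitions need no relabeling. The distribution from which a worker samples may also depend on its managers, provided that it stays in $\mathcal U$. For $\tanh$ networks with orthonormal inputs, $K_\infty$ is a multiple of $I$. In that case Assumption 1 holds for every MDP and every sampling rule bounded away from zero.

## 5. Infinite energy

We now show that the energy condition cannot be relaxed. In this section $\mu$ is fixed with full support, optimal actions are unique, and only the rewards change. The environments are deterministic sequences that do not observe the learner.

Call an equilibrium *curved* if the $n$ gradients $\nabla q(\theta)(i)$ are linearly independent there and the bracket of some two of them lies outside their span. A linear model has no curved equilibria.

**Theorem 4.** *For every envelope of infinite energy there is a CNE within it with the following property. For every network and every initialization, the probability that $\theta_t$ converges to a stable curved equilibrium is zero.*

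**Proof sketch.** We move the optimal values around small squares of infinite total area. The squares are traversed ever more slowly, so the tracking error has finite energy. Each square displaces the parameters along a bracket by an amount proportional to its area. See Appendix B.5. □

For logistic networks, curvature is automatic when the features have full rank.

**Proposition 2.** *Consider (4) with logistic activation, any width, and at least two linearly independent inputs. Every equilibrium at which the matrix $(\sigma(u_j^\top\psi_i))_{i,j}$ has rank $n$ is curved.*

The computation is in Appendix B.6. Theorem 4 therefore applies at every finite width, however large.

### 5.1. Example

Moving parameters can also spoil the values. Take the two-state process of [18] used in [5]. State 1 leads to state 2, state 2 leads to itself, and there is one action. The limit rewards are zero, $\gamma=0.9$, and $\mu$ is uniform. Thus $q^*=0$ and
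$$A=\frac12\begin{pmatrix}1&-0.9\\0&0.1\end{pmatrix}.$$
We use a final layer $v\in\mathbb R^2$ and features with one learned phase $u$:
$$q(v,u)=\begin{pmatrix}\cos u&-0.1\sin u\\ \sin u&0.1\cos u\end{pmatrix}v.\tag{5}$$
These features are Lipschitz, have norm at most one, and have a constant positive definite covariance, as [5, Theorem 2] asks of its features. The equilibrium $(v,u)=(0,0)$ is stable, because $KA$ is triangular there with positive diagonal.

**Theorem 5.** *There is an absolute constant $\eta>0$ with the following property. For every envelope of infinite energy and every initial distribution, some CNE within the envelope makes (1), run on (5), satisfy*
$$\limsup_{t\to\infty}\|q_t-q^*\|\ge\eta\quad\text{almost surely.}$$

**Proof sketch.** We let the reward vector rotate. If the values stayed small, the phase $u$ would wind around the circle forever. It would then repeatedly cross an arc on which $q^*$ is repelling, and small values cannot survive those crossings. See Appendix B.7. □

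### 5.2. Discussion

Tabular Q-learning converges in the environment of Theorem 5, by [5, Theorem 1]. So does (5) with $u$ frozen at zero, since it is then a rescaled table. The failure needs both a changing environment and a learned representation.

Our results combine into a dichotomy. Fix an envelope, and start the algorithm at a stable equilibrium $\theta^*$ at time $t_0$. Let $p(t_0)$ be the infimum, over environments within the envelope, of the probability that $q_t\to q(\theta^*)$.

**Corollary 1.** *If $\sum\alpha_t\bar e_t^2<\infty$, then $p(t_0)\to1$ as $t_0\to\infty$, for every MDP, network and stable equilibrium. If $\sum\alpha_t\bar e_t^2=\infty$, then in the example above $p(t_0)=0$ for every $t_0$.*

**Proof.** Apply Theorems 1 and 5 to the sequences shifted by $t_0$. □

The threshold is sharp in the worst case over an envelope. A particular environment of infinite energy may still be harmless.

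## 6. Conclusion

When the representation is learned, convergence of the environment is not enough for Q-learning. The right requirement is $\sum_t\alpha_te_t^2<\infty$. It is sufficient, it is sharp among monotone rates, and it passes through replay buffers and feudal hierarchies.

Our results assume smooth activations and a common learning rate for the layers of each network. The global results also need large width and stability of the linearized method. Non-smooth networks and separate time scales for the layers remain open.

## Appendix A. Stochastic approximation

We use the following form of Lévy's zero-one law. If uniformly bounded $\mathcal F_\infty$-measurable variables satisfy $Y_t\to Y$ almost surely, then $\mathbb E[Y_t\mid\mathcal F_t]\to Y$ almost surely.

**Lemma 1.** *Let $\nu$ be a stopping time with $\sum_{t<\nu}\varepsilon_t\le E$. Let $z_t,\xi_t,V_t$ be adapted, with $\|z_t\|^2\le V_t\le C\|z_t\|^2$. Suppose that for $t<\nu$,*
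$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\lambda\alpha_t\|z_t\|^2+C\varepsilon_t(1+V_t),\tag{A.1}$$
*and that $\xi_{t+1}-\xi_t=m_t+w_t$, where*
$$\mathbb E[m_t\mid\mathcal F_t]=0,\qquad\|m_t\|^2+R\|w_t\|\le C(\alpha_t\|z_t\|^2+\varepsilon_t).\tag{A.2}$$
*Put $B=e^{CE}(\|z_0\|^2+E)$. For each $c>0$, with probability at least $1-C'B/R^2$,*
$$\sup_{t\le\nu}\big(\|z_t\|+\|\xi_t-\xi_0\|\big)\le cR,\qquad\sum_{t<\nu}\alpha_t\|z_t\|^2\le R^2,$$
*where $C'$ depends only on $C,\lambda,c$. Almost surely on $\{\nu=\infty\}$, $z_t\to0$ and $\xi_t$ converges.*

**Proof.** By (A.1), the process
$$\frac{V_t+\lambda\sum_{s<t}\alpha_s\|z_s\|^2}{\prod_{s<t}(1+C\varepsilon_s)}+C\Big(E-\sum_{s<t}\varepsilon_s\Big),$$
stopped at $\nu$, is a non-negative supermartingale. Its denominator is at most $e^{CE}$. Hence
$$\mathbb P\Big(\sup_{t\le\nu}\|z_t\|^2>a\Big)\le\frac{CB}a,\qquad\mathbb E\sum_{t<\nu}\alpha_t\|z_t\|^2\le\frac{CB}\lambda.$$
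By (A.2), $\mathbb E\sum_{t<\nu}\|m_t\|^2=O(B)$ and $\mathbb E\sum_{t<\nu}\|w_t\|=O(B/R)$. The inequalities of Doob and Markov now give the probability bound, and both $\sum m_t$ and $\sum w_t$ converge.

On $\{\nu=\infty\}$, convergence of the supermartingale makes $V_t$ converge. Its limit is zero, because $\sum\alpha_t\|z_t\|^2<\infty$ and $\sum\alpha_t=\infty$. □

## Appendix B. Detailed proofs

We repeatedly use the bounds
$$\|d_t\|\le C(1+\|q_t\|),\qquad\big\|\mathbb E[d_t\mid\mathcal F_t]-D_{\mu_t}(\mathrm Hq_t-q_t)\big\|\le Ce_t(1+\|q_t\|),\tag{B.1}$$
and the fact that $e_t$ is bounded.

### B.1. Proof of Theorem 1

Let $\Gamma$ be the nearest-point projection onto $\mathcal S$, which is smooth near $\theta^*$. Write $\xi=\Gamma(\theta)$ and $z=\theta-\xi$. The matrix $\partial\Gamma(\xi)$ is the orthogonal projection onto the tangent space $T_\xi$, and $\partial\Gamma(\xi)z=0$.

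Since $q$ is constant on $\mathcal S$, we have $\partial\Gamma(\xi)J(\xi)^\top=0$. Put $f(\theta)=G(q(\theta^*))^\top q(\theta)$. On $\mathcal S$,
$$\nabla f=h=0,\qquad\partial h=\nabla^2f+J^\top(\partial G)J.$$
The symmetric matrix $\nabla^2f(\xi)$ annihilates $T_\xi$, so its range is normal to $\mathcal S$. Hence $\partial\Gamma(\xi)\,\partial h(\xi)=0$. Since $h(\theta)=\partial h(\xi)z+O(\|z\|^2)$, we obtain
$$\|\partial\Gamma(\theta)J(\theta)^\top\|\le C\|z\|,\qquad\|\partial\Gamma(\theta)h(\theta)\|\le C\|z\|^2.\tag{B.2}$$

The matrix $\partial h(\theta^*)$ annihilates the tangent space and maps into the normal space. By Definition 1, it is Hurwitz on the normal space. Thus $M=\partial h(\theta^*)-\partial\Gamma(\theta^*)$ is Hurwitz on $\mathbb R^N$, and
$$(I-\partial\Gamma(\theta))h(\theta)=Mz+o(\|z\|)\quad\text{as }\theta\to\theta^*.\tag{B.3}$$
Let $V\ge\|\cdot\|^2$ be a quadratic Lyapunov function for $M$, and fix a small ball of radius $R$ about $\theta^*$.

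We may assume that $\|\theta_0-\theta^*\|^2+E$ is small, since the first claim is otherwise trivial for large $C$. Let $\nu$ be the first $t$ with $\|\theta_t-\theta^*\|>R/2$ or $\sum_{s\le t}\varepsilon_s>E$. Before $\nu$, steps have length at most $C\sqrt E$ and remain in the ball.

By Taylor's formula, (B.1) and (B.3), the mean increment of $V(z_t)$ is at most
$$-c\alpha_t\|z_t\|^2+C\alpha_te_t\|z_t\|+C\alpha_t^2.$$
Young's inequality gives (A.1). By (B.2), the mean increment of $\xi_t$ is $O(\alpha_t\|z_t\|^2+\alpha_te_t\|z_t\|+\alpha_t^2)$. Its martingale part is $O(\alpha_t)$, so (A.2) holds.

Apply Lemma 1 with $c=1/4$. On its good event, for $t\le\nu$,
$$\|\theta_t-\theta^*\|\le R/4+2\|\theta_0-\theta^*\|\le R/2.$$
So $\sum\varepsilon_t\le E$ forces $\nu=\infty$. The first claim follows, since $\|q_t-q(\theta^*)\|\le C\|z_t\|$.

For the second claim, choose $E$ and an open ball $\mathcal B$ about $\theta^*$ on which the probability bound is at most $1/2$. Let $Y_s$ indicate that $(\theta_t)$ does not converge and $\sum_{t\ge s}\varepsilon_t\le E$. Then $\mathbb E[Y_s\mid\mathcal F_s]\le1/2$ whenever $\theta_s\in\mathcal B$.

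On the event of finite energy and non-convergence, Lévy's law gives $\mathbb E[Y_s\mid\mathcal F_s]\to1$. So on that event $\mathcal B$ is visited only finitely often. Countably many such balls cover the stable equilibria. □

### B.2. Proof of Theorem 2

Put $z=q(\theta)-q^*$ and $J^+=J^\top K(\theta)^{-1}$. Choose $c$ in (3) so small that $K(\theta)\succeq K/2$, and that Assumption 1 holds with $K(\theta)$ and $\lambda/2$. This is possible because $\|\nabla V(z)\|$ and $\|\mathrm Hq-q\|$ are $O(\|z\|)$. On the ball,
$$\|J\|+\|J^+\|\le C,\qquad\|\partial J^+\|\le C/R,\qquad\|\partial^2J^+\|\le C/R^2.$$

Fix a small $c_1\in(0,1)$. We may assume $E\le c_1^2R^2$, since the claim is otherwise trivial. Let $\nu$ be the first $t$ with
$$\|\theta_t-\theta_0\|>R/2,\qquad\|z_t\|>c_1R,\qquad\text{or}\qquad\sum_{s\le t}\varepsilon_s>E.$$
For $t<\nu$, the step has length at most $C\alpha_t(1+\|z_t\|)\le2Cc_1R\le R/2$, so it remains in the ball. Moreover,
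$$z_{t+1}=z_t+\alpha_tK(\theta_t)d_t+O(\alpha_t^2\|d_t\|^2/R),\qquad\|z_{t+1}-z_t\|\le C\alpha_t\|d_t\|.$$
Since $\|z_t\|\le R$, the mean increment of $V(z_t)$ is at most
$$-\tfrac\lambda2\alpha_t\|z_t\|^2+C\alpha_te_t\|z_t\|(1+\|z_t\|)+C\alpha_t^2(1+\|z_t\|^2).$$
This gives (A.1) with $\lambda/4$.

Now let $\xi(\theta)=\theta-J^+(\theta)z$. Because $J^+JJ^\top=J^\top$,
$$\partial\xi\,J^\top d=-(\partial J^+[J^\top d])\,z.\tag{B.4}$$
Also $\|\partial^2\xi\|\le C/R$ along each step. Hence
$$\xi_{t+1}-\xi_t=\alpha_t\Lambda_td_t+O(\alpha_t^2\|d_t\|^2/R),\qquad\|\Lambda_t\|\le C\|z_t\|/R,$$
where $\Lambda_t$ is $\mathcal F_t$-measurable. Take $m_t=\alpha_t\Lambda_t(d_t-\mathbb E[d_t\mid\mathcal F_t])$. Then (A.2) follows from $\|z_t\|\le R$ and $\|\mathbb E[d_t\mid\mathcal F_t]\|\le C(\|z_t\|+e_t)$.

Apply Lemma 1 with $c_1$. On its good event, for $t\le\nu$, we have $\|z_t\|\le c_1R$ and
$$\|\theta_t-\theta_0\|\le\|\xi_t-\xi_0\|+C(\|z_t\|+\|z_0\|)\le R/2.$$
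Thus $\sum\varepsilon_t\le E$ forces $\nu=\infty$, and the lemma gives all three conclusions. □

### B.3. Proof of Proposition 1

Apply the Azuma–Hoeffding inequality to consecutive windows of $k$ rounds. For some $c_\delta>0$, with probability at least $1-\delta/2$, every pair has at least $c_\delta(t+1)$ stored transitions at every time $t$.

Center each collected reward and next-state indicator at its conditional mean. Their sums, recorded separately for each pair, form a vector martingale $M_t$ with $\mathbb E\|M_t\|^2\le Ct$. On the event above,
$$\hat e_t\le\frac C{c_\delta(t+1)}\Big(1+\|M_t\|+\sum_{s\le t}e_s\Big).$$
The first two terms have expected energy $O(\sum_t\alpha_t/(t+1))$, which is finite by the Cauchy–Schwarz inequality. Markov's inequality bounds their energy with probability at least $1-\delta/2$.

For the last term, monotonicity of $\alpha_t$ and Hardy's inequality give
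$$\sum_t\alpha_t\Big(\frac1{t+1}\sum_{s\le t}e_s\Big)^2\le\sum_t\Big(\frac1{t+1}\sum_{s\le t}\sqrt{\alpha_s}\,e_s\Big)^2\le4\sum_t\alpha_te_t^2.\qquad\square$$

### B.4. Proof of Theorem 3

We choose radii $R_1,\dots,R_L$, independent of the widths, by induction. Suppose that for all large widths, with probability at least $1-(\ell-1)\delta/L$, every level $j<\ell$ converges and
$$\sum_t\alpha_t^j\|q_t^j-q^{*,j}\|^2\le R_j^2.$$
The drift at level $\ell$ is at most $C\sum_{j<\ell}\|q_t^j-q^{*,j}\|$. Since $\alpha_t^\ell\le\alpha_t^j$, its energy on this event is at most $C\sum_{j<\ell}R_j^2$.

Using Proposition 1 if the level replays, we obtain a constant $E$, independent of the widths, that bounds both $\sum\varepsilon_t$ and $\|q_0^\ell-q^{*,\ell}\|^2$ outside a further event of probability $\delta/(3L)$. Choose $R_\ell$ so that the bound of Theorem 2 is at most $\delta/(3L)$. For large width, (3) fails with probability at most $\delta/(3L)$. Theorem 2, applied conditionally on the initialization, completes the induction. □

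### B.5. Proof of Theorem 4

**The environment.** We may assume $n\ge2$. Put $\tau_t=\sum_{s<t}\alpha_s$, and let $e(\tau)=\min(\bar e_t,1)$ on $[\tau_t,\tau_{t+1})$. This function is non-increasing, and $\int e^2=\infty$.

We build a path $y(\tau)\in\mathbb R^n$ in stages $s=1,2,\dots$. Each stage has a type $(i,k)$ with $i\ne k$, and every type occurs infinitely often. During the stage, $y$ traverses squares
$$0\to\rho\mathbf 1_i\to\rho(\mathbf 1_i+\mathbf 1_k)\to\rho\mathbf 1_k\to0.$$
Each square takes time $2^s$ at constant speed. Its side $\rho$ is half the value of $e$ at its finishing time. The stage ends once the areas $\rho^2$ sum to at least one. This takes finitely many squares, because $e$ is monotone and $\int e^2=\infty$.

The areas in a stage sum to at most two. Therefore $\|y\|_\infty\le e/2$, $\|\dot y\|\le1$, and $\int\|\dot y\|^2\le\sum_s32\cdot2^{-s}$. With $y_t=y(\tau_t)$ and $\Delta y_t=y_{t+1}-y_t$, it follows that
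$$\|\Delta y_t\|\le\alpha_t,\qquad\sum_t\|\Delta y_t\|^2/\alpha_t<\infty.\tag{B.5}$$
Set $r_t=r+(q^*+y_t)-\mathrm H(q^*+y_t)$. Then $\|r_t-r\|_\infty\le2\|y_t\|_\infty\le\bar e_t$. Put $z_t=q_t-q^*-y_t$. By (2), $\mathbb E[d_t\mid\mathcal F_t]=-Az_t$ when $t$ is large and $q_t$ is near $q^*$.

**A function that measures area.** Fix a stable curved equilibrium $\theta^*$. Put $f_l=q(\theta)(l)-q^*(l)$ and $X_l=J^+\mathbf 1_l$. The derivative $X_lf_k$ is one if $l=k$, and zero otherwise. The $X_l$ span the same spaces as the gradients, so curvature gives a pair with $[X_i,X_k](\theta^*)\ne0$.

For $\theta$ near $\theta^*$, follow $X_i$ until $f_i=0$, and then follow $X_k$ until $f_k=0$. Let $\Psi(\theta)$ be the inner product of the endpoint with a fixed vector $w$. Then $X_i\Psi=0$, and $X_k\Psi$ vanishes on $\{f_i=0\}$. Hence $X_k\Psi=\kappa f_i$ for a smooth function $\kappa$.

The bracket $[X_i,X_k]$ is tangent to $\{f_i=f_k=0\}$, where $\Psi(\theta)=w^\top\theta$. Thus
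$$\kappa(\theta^*)=([X_i,X_k]\Psi)(\theta^*)=w^\top[X_i,X_k](\theta^*).$$
Choose $w$ so that $\kappa\ge1$ near $\theta^*$.

**Non-convergence.** Put $\xi_t=\theta_t-J^+(\theta_t)z_t$. Take a small open ball $\mathcal B$ about $\theta^*$ and a large $t_0$, so that the preceding local statements apply at $\theta_t,\theta_{t+1},\xi_t,\xi_{t+1}$ whenever $t\ge t_0$ and $\theta_t\in\mathcal B$. Stop the process at the first $t\ge t_0$ with $\theta_t\notin\mathcal B$.

A quadratic Lyapunov function for $-K(\theta^*)A$ gives, before stopping,
$$\mathbb E[V(z_{t+1})\mid\mathcal F_t]\le V(z_t)-c\alpha_t\|z_t\|^2+C\|\Delta y_t\|^2/\alpha_t+C\alpha_t^2.$$
By (B.5), the stopped sum $\sum\alpha_t\|z_t\|^2$ is almost surely finite. As in (B.4),
$$\xi_{t+1}-\xi_t=J^+(\theta_t)\Delta y_t+\alpha_t\Lambda_td_t+O(\alpha_t^2),\qquad\|\Lambda_t\|\le C\|z_t\|.$$
Also $\xi_t-\theta_t=O(\|z_t\|)$ and $f_i(\theta_t)=y_t(i)+z_t(i)$. For a step inside a stage of type $(i,k)$, we therefore have
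$$\Psi(\xi_{t+1})-\Psi(\xi_t)=\kappa(\theta_t)\int_{\tau_t}^{\tau_{t+1}}y_i\,\mathrm dy_k+m_t+O\big(\alpha_t\|z_t\|^2+\|\Delta y_t\|^2/\alpha_t+\alpha_t^2\big),$$
where $m_t=O(\alpha_t)$ is a martingale difference.

The last two terms form convergent series. The measure $y_i\,\mathrm dy_k$ is non-negative and has mass at least one on the stage. The two steps at the ends of the stage carry mass $o(1)$. So if the process never stops, $\Psi(\xi_t)$ gains at least $1-o(1)$ in each of infinitely many stages.

Convergence of $\theta_t$ would imply convergence of $\xi_t$, which is now impossible. Taking a union over $t_0$, convergence to a point of $\mathcal B$ has probability zero. Countably many such balls cover the stable curved equilibria. □

### B.6. Proof of Proposition 2

The factor $m^{-1/2}$ is irrelevant. For one unit $(v,u)$, write $s_i=\sigma(u^\top\psi_i)$ and $s_i'=s_i(1-s_i)$. The gradient of the $i$-th output has components $g_i=(s_i,\,vs_i'\psi_i)$. The rank hypothesis makes the gradients independent.

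Take linearly independent $\psi_i,\psi_k$, and put $\beta=v^2\psi_i^\top\psi_k$. The $v$-component of $[g_i,g_k]$ is zero, and its $u$-component is
$$s_is_k'\big(1+\beta(1-s_i)(1-2s_k)\big)\psi_k-s_ks_i'\big(1+\beta(1-s_k)(1-2s_i)\big)\psi_i.$$
Suppose that $[g_i,g_k]=\sum_lc_lg_l$. The $v$-components and the rank hypothesis force every $c_l=0$. Both large parentheses must then vanish at every unit. This requires $\beta\ne0$, and subtracting them gives $\beta(s_i-s_k)=0$. Rows $i$ and $k$ of the feature matrix are therefore equal, contradicting its rank. □

### B.7. Proof of Theorem 5

Let $Z=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, $K_u=e^{uZ}\operatorname{diag}(1,0.01)e^{-uZ}$ and $b_t=r_t/2$. Rewards are noiseless. The algorithm reads
$$u_{t+1}=u_t+\alpha_td_t^\top Zq_t,\qquad q_{t+1}=e^{(u_{t+1}-u_t)Z}(q_t+\alpha_tK_{u_t}d_t),\tag{B.6}$$
where $\mathbb E[d_t\mid\mathcal F_t]=b_t-Aq_t$ and $\|d_t\|\le C(\|q_t\|+\|b_t\|)$.

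For a frequency $\omega>0$, write $x=(q,b)$, and let $\dot x=L_ux$ denote the frozen system
$$\dot q=K_u(b-Aq),\qquad\dot b=-\omega Zb.\tag{B.7}$$
Define a symmetric matrix $Q$ by $x^\top Qx=-(b-Aq)^\top Zq$. This form is the mean velocity of $-u$.

**Lemma 2.** *For large $\omega$ there are symmetric matrices $S_u$, smooth and periodic in $u$, such that $Q+L_u^\top S_u+S_uL_u\succeq cI$ for all $u$.*

**Proof.** The matrix $L_u$ is invertible. We first show that $x^\top Qx$ has positive time average on every nonzero sinusoidal solution of (B.7).

If $b\ne0$, the frequency is $\omega$, and uniformly in $u$,
$$q=K_uZb/\omega+O(\|b\|/\omega^2).\tag{B.8}$$
Hence $x^\top Qx=(Zb)^\top K_u(Zb)/\omega+O(\|b\|^2/\omega^2)$, which is positive for large $\omega$.

If $b=0$, write $\langle\cdot\rangle$ for the average over a period. For any matrix $M$, the average $\langle\dot q^\top Mq\rangle$ depends only on the skew part of $M$. The skew parts of $A$ and $K_u^{-1}Z$ are $0.225Z$ and $\frac12\operatorname{tr}(K_u^{-1})Z$. Since $K_u^{-1}\dot q=-Aq$,
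$$0<\langle\dot q^\top K_u^{-1}\dot q\rangle=-0.225\,\langle\dot q^\top Zq\rangle,\qquad\langle x^\top Qx\rangle=-\tfrac12\operatorname{tr}(K_u^{-1})\langle\dot q^\top Zq\rangle>0.$$

We now fix $u$ and use the separation argument behind the Kalman–Yakubovich–Popov lemma [17]. If no $S$ makes $Q+L_u^\top S+SL_u$ positive definite, there is a nonzero $X\succeq0$ with $L_uX+XL_u^\top=0$ and $\operatorname{tr}(QX)\le0$.

Write $X=YY^\top$ with $Y$ of full column rank. Then $L_uY=YT$ for a skew matrix $T$. Diagonalizing $T$ unitarily gives $X=\sum_jx_jx_j^*$, where the $x_j$ are eigenvectors of $L_u$ with imaginary eigenvalues. Each has $x_j^*Qx_j>0$ by the first part, which contradicts $\operatorname{tr}(QX)\le0$.

A matrix $S$ that works at $u$ also works nearby. A partition of unity on the circle completes the proof. □

Fix such an $\omega$, large enough that (B.8) also gives $\|q\|\ge c\|b\|$.

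**The environment.** For $k\ge1$, let $I_k=\{t:2^{1-k}<\bar e_t\le2^{2-k}\}$, and put $\rho_t=2^{-k}$ on $I_k$. Cut $I_k$ into consecutive *blocks*, each with learning rates summing to between $2^k$ and $2^k+1$. This leaves a remainder whose rates sum to less than $2^k$.

A block of amplitude $\rho$ contributes between $\rho$ and $2\rho$ to $\sum\alpha_t\rho_t^2=\infty$. The remainders contribute at most $\sum2^{-k}$. Hence the block amplitudes have infinite sum.

Outside the blocks, put $b_t=0$. Start each block at $b_t=\pm\rho\mathbf 1_1$, and continue with $b_{t+1}=e^{-\omega\alpha_tZ}b_t$. Then $\|r_t\|_\infty\le\bar e_t$.

For now, draw the signs independently and uniformly. Let $\mathcal G_t$ be the history before any sign drawn at time $t$. We show that
$$\mathcal Z=\{\limsup_t\|q_t\|<\eta\}$$
has probability zero for a small absolute $\eta$. Fubini's theorem then supplies deterministic signs.

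**Step 1: on $\mathcal Z$, the phase is unbounded.** Put $\Psi_t=-u_t+x_t^\top S_{u_t}x_t$. Apart from resets of $b_t$ at block boundaries, (B.6) and Lemma 2 give, for $\|x_t\|\le1$,
$$\Psi_{t+1}-\Psi_t\ge c\alpha_t\|x_t\|^2-C\alpha_t\|x_t\|^4-C\alpha_t^2\|x_t\|^2+m_t,$$
where $m_t=O(\alpha_t)$ is a martingale difference. The series of these differences converges almost surely.

On $\mathcal Z$, for small $\eta$, the other terms eventually sum to at least $\frac c2\alpha_t\|x_t\|^2$. A late block of amplitude $\rho$ therefore contributes at least $c\rho/2$. Switching its forcing on and off costs at most $C\rho(\eta+\rho)$. For small $\eta$, it follows that $\Psi_t$ is unbounded above. Thus $u_t$ is unbounded below, with increments tending to zero.

**Step 2: escape from a repelling arc.** Let $\tan u^\circ=2$. Then
$$\operatorname{tr}(K_{u^\circ}A)=-0.04+0.0059<0,\qquad\det(K_{u^\circ}A)>0.$$
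Both eigenvalues of $-K_{u^\circ}A$ have positive real part. So there are $a>0$ and a positive definite quadratic form $W$ such that $-\nabla W(q)^\top K_uAq\ge cW(q)$ whenever $|u-u^\circ|\le3a$. Distances between phases are taken modulo $2\pi$.

We claim that for a large constant $M$, small $\eta$ and all large $t$,
$$|u_t-u^\circ|\le2a,\quad\|q_t\|\ge M\rho_t\quad\Longrightarrow\quad\mathbb P(\exists s\ge t:\|q_s\|\ge\eta\mid\mathcal G_t)\ge\tfrac12.\tag{B.9}$$
Choose $M_0$ large and $\eta_0$ small. Let $t'$ be the first $s\ge t$ at which one of
$$|u_s-u^\circ|\le3a,\qquad M_0\rho_t\le\|q_s\|\le\eta_0$$
fails. Before $t'$, (B.6) and $\|b_s\|\le\rho_t$ give
$$\log W(q_{s+1})-\log W(q_s)\ge c\alpha_s+m_s',$$
where $m_s'=O(\alpha_s)$ is a martingale difference. By Doob's inequality, with probability at least $1/2$, all its partial sums from $t$ lie in $[-1,1]$. On that event, with $\tau_t=\sum_{s<t}\alpha_s$,
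$$W(q_{s'})\ge e^{c(\tau_{s'}-\tau_s)-2}\,W(q_s)\qquad(t\le s\le s'\le t').$$
Hence $t'$ is finite, and the lower bound on $\|q_s\|$ cannot fail if $M/M_0$ is large. Moreover,
$$|u_{t'}-u_t|\le C\sum_{t\le s<t'}\alpha_s\|q_s\|^2\le C'\|q_{t'}\|^2.$$
Either remaining exit gives $\|q_{t'}\|\ge\min(\eta_0,\sqrt{a/C'})$. This proves (B.9).

**Step 3: a block that starts in the arc triggers escape.** Suppose that a block of amplitude $\rho$ starts at $t$, with $|u_t-u^\circ|\le a$ and $\|q_t\|<M\rho$. Freeze $u=u_t$. The $q$-components of the solutions of (B.7) for the two signs differ by
$$2\rho\big(\zeta(\tau)-e^{-\tau K_uA}\zeta(0)\big),$$
where $\zeta$ is the sinusoidal response to unit forcing. By (B.8), $\|\zeta\|$ is bounded above and below. The exponential expands uniformly on the arc. So at some fixed time $T$, at least one sign gives $\|q(T)\|\ge2M\rho$.

Late blocks last longer than $T+1$. While $q_s/\rho$ stays bounded on this time interval, $u$ moves by $O(\rho^2)$, and $q_s/\rho$ follows the Euler scheme for (B.7). The errors per step are $O(\alpha_s\rho^2+\alpha_s^2)$, and the martingale noise has total variance $O(\sum_{s\ge t}\alpha_s^2)$. By the inequalities of Doob and Gronwall, the tracking error tends to zero in probability as $t\to\infty$, uniformly in the starting point.

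For large $t$, the premise of (B.9) is therefore reached with conditional probability at least $1/3$. Escape to norm $\eta$ has conditional probability at least $1/6$.

**Step 4: conclusion.** On $\mathcal Z$, Lévy's law makes the conditional probability of a future escape tend to zero. By Steps 2 and 3, almost surely on $\mathcal Z$, two things eventually hold whenever $|u_t-u^\circ|\le a$: we have $\|q_t\|<M\rho_t$, and no block starts at $t$.

During a late stay in this arc, $u$ therefore moves by at most $C\sum\alpha_t\rho_t^2$. The sum covers part of at most one block, together with remainders, so it tends to zero. The arc can then be crossed only finitely often, contradicting Step 1. Hence $\mathbb P(\mathcal Z)=0$. □
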